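\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Greedy and optimal recovery of sparse random networks of growing degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a damaged network is rebuilt, restored nodes make their neighbors cheaper to restore.
In the Neighbor Aided Network Installation Problem a node with $k$ installed neighbors costs $f(k)$, and the greedy heuristic always installs a node with the most installed neighbors.
We compare this heuristic with the optimum on Erd\H os--R\'enyi graphs whose mean degree tends to infinity and is at most $n^{1-\Omega(1)}$, for positive decreasing convex $f$.
For each $\beta\in(0,1)$, the worst ratio over all costs with $f(k+1)\geq\beta f(k)$ converges to $\max\{\Gamma,\ln(1/\beta)/(1-\beta)\}$, where $\Gamma$ is an explicit universal constant, numerically about $1.10$.
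For a class of costs that includes all power laws, the heuristic is asymptotically optimal, and we find the optimal cost.
For $f(k)=\beta^k$ the ratio converges to $\ln(1/\beta)/(1-\beta)$, and we give a polynomial-time algorithm that with high probability comes within any fixed factor $1+\epsilon$ of the optimum.
\end{abstract}

\section{Introduction}
A power grid or a road system that has been struck by a disaster is rebuilt site by site, and each finished site supports the work around it.
Gutfraind, Bradonji\'c and Novikoff \cite{GBN} modeled this effect by the Neighbor Aided Network Installation Problem (NANIP).
A node costs $f(k)$ if $k$ of its neighbors precede it, and one seeks the cheapest order.
Their practical recommendation was a greedy rule: always restore a node with the most restored neighbors.
In their simulations, on random graphs with 15 nodes, the rule came within $5\%$ of the optimum.

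Later work has concerned the worst case.
Gutfraind, Kun, Lelkes and Reyzin \cite{GKLR} proved that NANIP is NP-hard for decreasing convex costs, and that the greedy rule can lose a factor linear in the number of nodes.
Borsik and Madarasi \cite{BM} proved NP-hardness for every fixed convex cost that is not linear on the positive integers.
For random networks, the only result we know is the expected cost of a uniformly random order \cite{GBN}.
The question behind the original recommendation has therefore remained open: how much does the greedy rule lose on a typical network?

We answer it for sparse Erd\H os--R\'enyi graphs of growing mean degree $d$, and for decreasing convex costs with $f(k+1)/f(k)$ bounded away from zero.
The order can matter greatly on these graphs.
For $f(k)=(1+k)^{-2}$, a random order costs $\Theta(\ln d)$ times the optimum, whereas the greedy order is asymptotically optimal.
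In general the rule has two sources of loss.
It achieves only the integer part of the number of neighbors that a planner could achieve on average, and it never sacrifices early savings for later ones.
The first loss matters when $f$ decays exponentially.
The second is at most a universal factor $\Gamma\approx1.10$.
We determine both exactly.

The closest earlier results concern bootstrap percolation with a fixed threshold.
Feige, Krivelevich and Reichman \cite{FKR} found the order of the smallest contagious set in a random graph, and Angel and Kolesnik \cite{AK} sharpened the lower bound by large deviations.
Here all thresholds must be served by one order, the relevant ones grow with $d$, and we need matching constants.
Our analysis of the greedy rule uses the coupling of Scalia-Tomba \cite{ST} and of Janson, {\L}uczak, Turova and Vallier \cite{JLTV}.
The idea of constraining every prefix by a first moment, and of comparing the result with a greedy search, comes from the continuous random energy model \cite{BK,ABM}.
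Gamarnik and Li \cite{GL} found a related constant gap for large submatrices of a random matrix.
One of our constructions combines a second moment with concentration, as Frieze \cite{Frieze} did for independent sets.

\section{General Formulation and Main Results}
Let $G=(V,E)$ be the random graph $G_{n,p}$. Throughout the paper we assume that
\begin{equation}\label{eq:regime}
d:=np\to\infty\qquad\text{and}\qquad p\leq n^{-\nu}\ \text{ for some fixed }\nu>0,
\end{equation}
and we put $L=\ln d$.
The degree $d$ may grow arbitrarily slowly, so $G$ need not be connected.
Inequalities are asserted for large $n$, and ``whp'' means with probability tending to $1$.

A \emph{cost function} is a non-increasing convex function $f:\mathbb{N}_0\to(0,\infty)$, extended to the positive reals by linear interpolation.
We write $\Delta_k=f(k)-f(k+1)$.
For a permutation $\sigma=(v_1,\dots,v_n)$ of $V$, let $r_j$ be the number of neighbors of $v_j$ among $v_1,\dots,v_{j-1}$, and put
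\[
C_f(\sigma)=\sum_{j=1}^n f(r_j),\qquad \OPT_f=\min_\sigma C_f(\sigma).
\]
The \emph{greedy sequence} $\sigma_g$ always takes a node with the most installed neighbors, breaking ties by label.
It does not depend on $f$.

For $0<s<1$ let $g(s)=\ln(1/s)-1+s$, and let $z(s)\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:z}
z\,(1+\ln(1/z))=2s-s^2 .
\end{equation}
Define
\[
\psi(s)=\frac{2g(s)^2}{z(s)}\int_0^s\frac{1-t}{g(t)^3}\,dt,\qquad \Gamma=\max_{0<s<1}\psi(s).
\]
We prove below that the maximum exists and exceeds $1$.
Numerical evaluation gives $\Gamma\approx1.10$, attained near $s=0.005$; no proof uses this value.

\begin{thm}\label{thm:uniform}
Assume \eqref{eq:regime} and fix $\beta\in(0,1)$.
Let $\mathcal F_\beta$ be the set of cost functions with $f(k+1)\geq\beta f(k)$ for all $k$. Then, in probability,
\[
\sup_{f\in\mathcal F_\beta}\frac{C_f(\sigma_g)}{\OPT_f}\ \longrightarrow\ \max\left\{\Gamma,\ \frac{\ln(1/\beta)}{1-\beta}\right\}.
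\]
\end{thm}

Thus one sequence is nearly optimal for all these costs at once, even if $f$ is chosen after the graph has been seen.

To describe the costs themselves, put $I(x,y)=x\ln(x/y)-x+y$.
For $x>0$ let $u(x)$ be the unique $y\in(0,x)$ with $I(x,y)=L$, and let $u(0)=0$. Define
\[
T(x)=\min\{u(x)/p,\ n\},\qquad A(f)=nf(\infty)+\sum_{k\geq0}\Delta_kT(k).
\]

\begin{thm}\label{thm:fixed}
Assume \eqref{eq:regime}, and let $f$ be a fixed cost function with $f(k+1)/f(k)\to\beta\in(0,1]$.
Then whp $C_f(\sigma_g)=(1+o(1))A(f)$, and the following hold whp.
\begin{enumerate}
\item[(i)] If $\beta=1$, then $C_f(\sigma_g)\leq(\Gamma+o(1))\OPT_f$.
\item[(ii)] If $\beta=1$ and $(k+1)\Delta_k$ is eventually non-increasing, then $C_f(\sigma_g)=(1+o(1))\OPT_f$.
\item[(iii)] If $\beta<1$, then $C_f(\sigma_g)=\big(\frac{\ln(1/\beta)}{1-\beta}+o(1)\big)\OPT_f$.
\end{enumerate}
In case (iii), for every fixed $\epsilon>0$ there is a polynomial-time algorithm that, given $G$ and $p$, whp finds a sequence of cost at most $(1+\epsilon)\OPT_f$.
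\end{thm}

Part (ii) covers $(1+k)^{-\alpha}$ for all $\alpha>0$, and $\exp(-k^\alpha)$ for $0<\alpha<1$.
For the function $1/(1+k)$ used in the simulations of \cite{GBN}, the greedy and optimal costs agree in three terms.

\begin{thm}\label{thm:power}
Assume \eqref{eq:regime}, and let $f(k)=(1+k)^{-\alpha}$ with fixed $\alpha\geq1$.
Whp each of $C_f(\sigma_g)$ and $\OPT_f$ equals
\begin{align*}
&\frac{n}{d\,(\ln d)^{\alpha-1}}\left(\alpha\int_0^1(1-s)g(s)^{\alpha-2}ds+o(1)\right)&&\text{if }\alpha>1,\\
&\frac nd\left(\ln d-\ln\ln d+1+\int_0^1\ln g(s)\,ds+o(1)\right)&&\text{if }\alpha=1.
\end{align*}
\end{thm}

For example, the optimum for $\alpha=2$ is asymptotic to $n/(d\ln d)$.
In comparison, a random sequence has expected cost
\begin{equation}\label{eq:random}
\sum_{j=0}^{n-1}\E f(\Bin(j,p))=\frac1p\sum_{k\geq0}f(k)\,\P(\Bin(n,p)>k)\leq\frac1p\sum_{k\geq0}f(k),
\end{equation}
where the bound is that of \cite[Lemma 3]{GBN}.
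For $\alpha=2$ this is asymptotic to $(\pi^2/6)\,n/d$.

\subsection{Hinge Costs}
Let $N_k(\sigma)$ be the number of $j$ with $r_j\leq k$.
The \emph{hinge} $h_k(r)=\max\{k+1-r,0\}$ gives the total cost $H_k(\sigma)=\sum_{i\leq k}N_i(\sigma)$.
By convexity, $c_k:=\Delta_k-\Delta_{k+1}\geq0$.
With $A_k=\sum_{i\leq k}T(i)$ we have
\begin{equation}\label{eq:decomp}
C_f(\sigma)-nf(\infty)=\sum_k\Delta_kN_k(\sigma)=\sum_kc_kH_k(\sigma),\qquad A(f)-nf(\infty)=\sum_kc_kA_k .
\end{equation}
We will see that $A_k$ is asymptotically the greedy cost of the hinge. We compare it with
\[
\Phi_k=\int_0^kT(x)\,dx\qquad\text{and}\qquad B_k=\frac{z(s_k)k^2}{2p},\quad\text{where }s_k=\frac{u(k)}k .
\]
The ratios $A_k/\Phi_k$ and $\Phi_k/B_k$ measure the two losses described in the introduction.

\subsection{Basic Estimates}
Since $g(u(x)/x)=L/x$ and $g(s)\geq(1-s)^2/2$,
\begin{equation}\label{eq:u}
xe^{-1-L/x}\leq u(x)\leq xe^{-L/x},\qquad x-u(x)\leq\sqrt{2xL}.
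\end{equation}
The ratio $u(x)/x$ is increasing.
Implicit differentiation gives $0<u'<1$, so $u$ and $x-u(x)$ are increasing too.
We write $b=u^{-1}$.
It follows that $x-u(x)\geq\min\{x,L\}/2$, and
\begin{equation}\label{eq:logu}
\frac L{x^2}\leq(\ln u)'(x)=\frac{L}{x(x-u(x))}+\frac1x\leq\frac{2L}{x^2}+\frac3x .
\end{equation}
This derivative is decreasing, and it is asymptotic to $L/x^2$ when $x=o(L)$.

We use the parameters
\[
k_0=\lceil L^{1/3}\rceil,\qquad k_1=\lceil L\ln L\rceil,\qquad\eta=L^{-1/6},\qquad M=\lceil L^3/p\rceil .
\]
Note that $M=o(n)$ and $T(k_0)\geq e^{-L^{2/3}}/p\geq\max\{n^{\nu/2},n/d^2\}$.
For $k_0\leq x\leq k_1$, the bound $g(s)\leq(1-s)^2/s$ gives $1-u(x)/x\geq2/\ln L$.
Hence $(1+2\eta)u(x)<x$, and evaluating $I$ at $(1\pm\eta)u(x)$ shows that
\begin{equation}\label{eq:slack}
\begin{aligned}
I(x,y)&\leq L-\eta x/\ln L&&\text{if }(1+\eta)u(x)\leq y\leq x,\\
I(x,y)&\geq L+\eta x/\ln L&&\text{if }0<y\leq(1-\eta)u(x).
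\end{aligned}
\end{equation}
Here $\eta x/\ln L\geq L^{1/7}$.

If $1\leq k\leq L^2$ and $n^{\nu/2}\leq j\leq M$, then $\P(\Bin(j,p)=k+1)$ is asymptotic to the Poisson probability, because $k^2/j$, $kp$ and $jp^2$ tend to zero. Stirling's formula gives
\begin{equation}\label{eq:bin}
n\,\P(\Bin(j,p)=k+1)=j\exp\big(L-I(k,jp)+O(\ln L)\big).
\end{equation}

\begin{lem}\label{lem:ratio}
The function $\psi$ tends to $1$ at both ends of $(0,1)$, and its maximum $\Gamma$ exists and exceeds $1$.
Put $R(\gamma)=\gamma/(1-e^{-\gamma})$.
For fixed $\delta>0$, uniformly in $\delta\sqrt L\leq k\leq k_1$,
\[
A_k=(1+o(1))R(L/k^2)\,\Phi_k,\qquad\Phi_k=\psi(s_k)B_k .
\]
\end{lem}

\begin{proof}
The substitution $x=L/g(t)$ gives $\int_0^ku=L^2\int_0^{s_k}(1-t)g(t)^{-3}dt=\psi(s_k)z(s_k)k^2/2$ for all real $k>0$.
This proves the second formula.
As $k/L\to\infty$ we have $s_k\to1$, $z(s_k)\to1$ and $\int_0^ku\sim k^2/2$, so $\psi(s)\to1$ as $s\to1$.

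As $s\to0$, put $w=\ln(1/s)$.
The integral in $\psi$ is $sw^{-3}(1+O(1/w))$, and \eqref{eq:z} gives $\ln(1/z)=w+\ln w+O(1)$.
Hence $\psi(s)=1+(\ln w+O(1))/w$, which tends to $1$ from above.
The claims on $\Gamma$ follow by continuity.

For the first formula we may pass to a subsequence on which $L/k^2\to\gamma\in[0,\infty)$.
By \eqref{eq:logu}, $u(k-x)/u(k)$ is at most $e^{-xL/k^2}$, and it tends to $e^{-\gamma x}$ for fixed $x$.
If $\gamma>0$, dominated convergence gives $A_k\sim T(k)/(1-e^{-\gamma})$ and $\Phi_k\sim T(k)/\gamma$.
If $\gamma=0$, then $0\leq A_k-\Phi_k\leq T(k)=o(\Phi_k)$.
\end{proof}

The next lemma locates the hinges that matter.

\begin{lem}\label{lem:scale}
Fix $\beta,\delta\in(0,1)$, and put $\gamma=\ln(1/\beta)$ and $k_*=\sqrt{L/\gamma}$.
Let $f\in\mathcal F_\beta$, or let $f$ be a fixed cost function with $\liminf f(k+1)/f(k)\geq\beta$.
Then $A(f)\geq f(0)e^{-O(\sqrt L)}/p$, and each of
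\[
f(0)T(k_0),\qquad\sum_{k\leq(1-\delta)k_*}\Delta_kT(k),\qquad\sum_{k\leq(1-\delta)k_*}c_kA_k
\]
is $o(A(f))$. These estimates are uniform over $\mathcal F_\beta$.
If $f$ is fixed and $f(k+1)/f(k)\to\beta$, then also $\sum_{k\geq(1+\delta)k_*}c_kA_k=o(A(f))$.
\end{lem}

\begin{proof}
Put $a_k=f(k)T(k)$. As $T$ is non-decreasing and at most $n$, we have $a_k\leq A(f)$.
Taking $k=\lceil\sqrt L\rceil$ gives the lower bound on $A(f)$.
Since $T(k_0)=e^{-\Omega(L^{2/3})}/p$, the first quantity is at most $e^{-\Omega(\sqrt L)}A(f)$, and so is every $a_k$ with $k\leq k_0$.

For $k_0\leq k\leq(1-\delta/2)k_*$, \eqref{eq:logu} gives $a_{k+1}/a_k\geq(\beta-o(1))e^{L/(k+1)^2}\geq1+\Omega(1)$.
Thus $a_k\leq e^{-\Omega(\sqrt L)}A(f)$ for all $k\leq(1-\delta)k_*$.
This settles both sums, because $\sum_{k\leq K}c_kA_k\leq\sum_{k\leq K}\Delta_kT(k)\leq\sum_{k\leq K}a_k$.

Under the last hypothesis, the monotonicity of $(\ln u)'$ gives $a_{k+1}/a_k\leq1-\Omega(1)$ for all $k\geq(1+\delta/2)k_*$.
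With $K=\lceil(1+\delta)k_*\rceil$ we obtain
\[
\sum_{k\geq K}c_kA_k=\sum_i\Delta_{\max\{i,K\}}T(i)\leq Ka_K+\sum_{i\geq K}a_i=o(A(f)).\qedhere
\]
\end{proof}

\section{The Greedy Heuristic}

\begin{lem}\label{lem:greedy}
Whp $N_k(\sigma_g)=(1+o(1))T(k)$ uniformly for $k_0\leq k\leq k_1$, and $N_k(\sigma_g)\leq(k+6\sqrt{kL})/p$ for all $k\geq L$.
\end{lem}

\begin{proof}
Take independent Bernoulli variables $\xi_{v,j}$ of mean $p$, for $v\in V$ and $j\geq1$.
When the heuristic installs $v_j$, join it to each uninstalled node $v$ with $\xi_{v,j}=1$.
Every pair is decided once by an unused variable, so this generates $G_{n,p}$.

Put $X_v(j)=\sum_{i\leq j}\xi_{v,i}$ for every $v$, installed or not.
Let $Y_k(j)$ count the nodes with $X_v(j)>k$.
It is binomial with parameters $n$ and $\P(\Bin(j,p)>k)$.
The value $r_{j+1}$ is the maximum of $X_v(j)$ over the uninstalled nodes, and each $X_v$ is non-decreasing. Therefore
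\begin{equation}\label{eq:coupling}
Y_k(j)>j\ \Longrightarrow\ r_{j+1}>k,\qquad\qquad j-Y_k(j)\leq N_k(\sigma_g)\leq j+n-Y_k(j).
\end{equation}
The last inequality holds because at most $n-Y_k(j)$ of the nodes after position $j$ have $k$ or fewer earlier neighbors.

Let $k_0\leq k\leq k_1$ and $(1+\eta)T(k)\leq j\leq M$. We claim that $\E Y_k(j)\geq2j$.
If $jp\leq k$, this follows from \eqref{eq:slack} and \eqref{eq:bin}.
Otherwise \eqref{eq:bin}, applied at $\lfloor k/p\rfloor$, gives $\E Y_k(j)\geq nL^{-O(1)}\geq2M$.
By Chernoff's bound $\P(Y_k(j)\leq j)\leq e^{-j/4}$, so whp $r_{j+1}>k$ for all these pairs $(k,j)$.
Also $\E(n-Y_{k_1}(M))\leq ne^{-L^3/3}=o(T(k_0))$.
Hence whp $N_k(\sigma_g)\leq(1+o(1))T(k)$ throughout the range.

For the lower bound take $j=\lfloor(1-\eta)T(k)\rfloor$. By Chernoff's bound and \eqref{eq:slack},
\[
\E Y_k(j)\leq n\,jp\,\P(\Bin(j,p)\geq k)\leq je^{L-I(k,jp)}\leq je^{-L^{1/7}} .
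\]
Markov's inequality and a union bound show that whp $Y_k(j)\leq\eta j$ for all $k$ in the range. Now use \eqref{eq:coupling}.

Finally let $k\geq L$ and $j=\lceil(k+5\sqrt{kL})/p\rceil$. We may assume $j<n$.
Then $\P(\Bin(j,p)\leq k)\leq d^{-2}$, so $n-Y_k(j)\leq1/p$ except with probability $2^{-1/p}$.
A union bound and \eqref{eq:coupling} finish the proof.
\end{proof}

\section{Lower Bounds on the Cost}
There are too many sequences for a direct union bound.
However, a weighted sum of the $r_j$ with decreasing weights depends very little on the order among nodes of nearly equal weight.

\begin{lem}\label{lem:prefix}
Let $1\leq m\leq n$ and $L\geq\lambda_1\geq\dots\geq\lambda_m\geq0$, with $jpe^{\lambda_j}\leq L^2$ for all $j$.
With probability at least $1-n^{-2}$, every sequence satisfies
\[
\sum_{j\leq m}\lambda_jr_j\leq\sum_{j\leq m}jp(e^{\lambda_j}-1)+m\ln(n/m)+4m\ln L+2\ln n .
\]
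\end{lem}

\begin{proof}
Round each $\lambda_j$ up to a multiple $\lambda'_j$ of $L^{-2}$, and label $v_j$ by $\lambda_j'$.
Then $\sum\lambda'_jr_j$ is the sum, over the edges between labeled nodes, of the smaller label.
So it depends only on the labeling, and there are at most $(en/m)^m(L^3+2)^m$ labelings.
For a fixed sequence the $r_j$ are independent with laws $\Bin(j-1,p)$. Thus
\[
\ln\E\exp\Big(\sum\lambda'_jr_j\Big)\leq\sum jp(e^{\lambda'_j}-1)\leq\sum jp(e^{\lambda_j}-1)+2m .
\]
Apply Markov's inequality to one sequence for each labeling.
\end{proof}

\subsection{Hinge Costs}

\begin{lem}\label{lem:hinge}
Whp every sequence $\sigma$ satisfies
\begin{enumerate}
\item[(a)] $H_k(\sigma)\geq(1-o(1))B_k$, uniformly for $k_0\leq k\leq k_1$;
\item[(b)] $H_k(\sigma)\geq A_k-4\min\{k,d\}^{3/2}\sqrt L/p$ for all $k\geq L$. In particular, $H_k(\sigma)\geq(1-o(1))A_k$ uniformly for $k>k_1$.
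\end{enumerate}
\end{lem}

\begin{proof}
(a) Write $s=s_k$, $z=z(s)$ and $m=\lfloor sk/p\rfloor$. From \eqref{eq:z} we get $s^2/4\leq z\leq s$. Define
\[
\lambda(y)=\ln\frac{k}{\max\{y,zk\}},\qquad F(y)=k\lambda(y)-y(e^{\lambda(y)}-1)-L .
\]
By \eqref{eq:u}, the weights $\lambda_j=\lambda(jp)$ satisfy the hypotheses of Lemma~\ref{lem:prefix}.
Whp its conclusion holds for all $k$ in the range.
Since $r_j\geq k+1-h_k(r_j)$,
\[
\sum_{j\leq m}\lambda_jr_j\geq(k+1)\sum_{j\leq m}\lambda_j-\ln(1/z)H_k(\sigma).
\]
Also $\ln(n/m)\leq L+\ln(1/s)\leq L+\lambda_j$ and $2\ln n\leq m$. The lemma therefore gives
\[
\ln(1/z)H_k(\sigma)\geq\sum_{j\leq m}F(jp)-5m\ln L .
\]
On $[0,sk]$ the function $F$ decreases from $F(0)\leq L^3\leq m$ to $F(sk)=0$.
So the sum is at least $p^{-1}\int_0^{sk}F-m$.
An antiderivative of $I(k,y)$ in $y$ is $ky\ln(k/y)+y^2/2$. Using $I(k,sk)=L$, we find
\[
\int_0^{sk}F(y)\,dy=\frac{k^2}2(2s-s^2-z)=\frac{k^2}2\,z\ln(1/z).
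\]
This is the main term $p\ln(1/z)B_k$.
As $2s-s^2-z\geq s(1-s)$, the relative error is at most $12\ln L/(k(1-s))=o(1)$.

(b) Let $S$ be a set of $m\geq L/p$ nodes.
By Chernoff's bound, $S$ spans more than $m^2p/2+3m\sqrt{mpL}$ edges with probability at most $e^{-3mL}$.
There are at most $e^{mL}$ sets of size $m$, so whp no set does.
Put $\kappa=\min\{k,d\}$, and let $S$ consist of the first $m=\lceil\kappa/p\rceil$ nodes of $\sigma$.
The sum of the $r_j$ over $S$ is the number of edges in $S$. Hence
\[
H_k(\sigma)\geq(k+1)m-\frac{m^2p}2-3m\sqrt{mpL}\geq\frac{(k+1)\kappa-\kappa^2/2}p-\frac{4\kappa^{3/2}\sqrt L}p .
\]
The first term on the right is at least $A_k$, because $T(i)\leq\min\{i,d\}/p$.
Finally $T(i)\geq e^{-3}i/p$ for $\kappa/2\leq i\leq\kappa$, so $A_k=\Omega(\kappa^2/p)$.
\end{proof}

By \eqref{eq:logu}, $k_0T(k_0)=o(T(k_0+1))$.
Lemmas~\ref{lem:greedy} and \ref{lem:hinge}(b) therefore show that whp
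\begin{equation}\label{eq:greedyhinge}
H_k(\sigma_g)=(1+o(1))A_k\qquad\text{uniformly for all }k>k_0 .
\end{equation}

\subsection{Logarithmic Costs}
Hinges lose a constant factor when $k$ is of order $L$.
To prove optimality we use different building blocks.
Fix an integer $q\geq0$, put $\omega_k=1/(\max\{k,q\}+1)$, and let
\[
W_K(\sigma)=\sum_{k\leq K}\omega_kN_k(\sigma),\qquad W_K^*=\sum_{k\leq K}\omega_kT(k).
\]

\begin{lem}\label{lem:log}
Whp every sequence $\sigma$ satisfies
\begin{enumerate}
\item[(a)] $W_K(\sigma)\geq W_K^*-O\big(\sqrt{\min\{K,d\}L}/p\big)$, uniformly for $K\geq L$;
\item[(b)] $W_K(\sigma)\geq\big(1-O(L/K^2)-o(1)\big)W_K^*$, uniformly for $K\geq\sqrt L$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $W_K=\sum_{k<K}(\omega_k-\omega_{k+1})H_k+\omega_KH_K$, and the same identity links $W_K^*$ to the $A_k$.
The coefficients satisfy $0\leq\omega_k-\omega_{k+1}\leq(k+1)^{-2}$.
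Use $H_k\geq0\geq A_k-k^2/p$ for $k<L$, and Lemma~\ref{lem:hinge}(b) for $k\geq L$.
This proves (a).
It also proves (b) for $K>k_1$, where $W_K^*=\Omega(\min\{K,d\}/p)$.

Now let $\sqrt L\leq K\leq k_1$ and $m=\lfloor T(K)\rfloor$. For $j\leq m$ put
\[
y_j=\max\{jp,u(k_0)\},\qquad b_j=b(y_j),\qquad\lambda_j=\ln(b_j/y_j).
\]
Then $k_0\leq b_j\leq K$ and $\lambda_jb_j=L+b_j-y_j$.
A node with $r$ earlier neighbors contributes to $W_K$ the non-negative amount
\[
\sum_{k=r}^K\omega_k\geq\ln\frac K{b_j}-\frac{r+1-b_j}{b_j}.
\]
For $r\geq q$ this holds because the left side is at least $\ln(K/(r+1))$.
It extends to $r<q$ because $b_j\geq q+1$. Consequently
\begin{equation}\label{eq:tangent}
W_K(\sigma)\geq\sum_{j\leq m}\ln\frac K{b_j}-\sum_{j\leq m}\frac{\lambda_j(r_j+1-b_j)}{L+b_j-y_j}.
\end{equation}
Comparing sums with integrals, and using that $u(x)/x$ increases, the first sum is at least
\[
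\frac1p\int_{k_0}^K\frac{u(x)}x\,dx-\ln K\geq W_K^*-\frac{T(K)}K-k_0T(k_0)-\ln K=W_K^*-O(m/K).
\]

The weights $\lambda_j$ satisfy the hypotheses of Lemma~\ref{lem:prefix} and do not depend on $K$.
So whp that lemma applies to all their initial segments. For every $l\leq m$ it gives
\begin{align*}
\sum_{j\leq l}\lambda_j(r_j+1-b_j)&\leq l\ln\frac1{lp}+\sum_{j\leq l}\lambda_j+5m\ln L\\
&\leq2\sum_{j\leq m}\ln\frac K{jp}+5m\ln L=O\big(m(L/K+\ln L)\big),
\end{align*}
where the last step uses \eqref{eq:u}.
The multipliers $1/(L+b_j-y_j)$ in \eqref{eq:tangent} are non-increasing and at most $1/L$.
By summation by parts, the second sum in \eqref{eq:tangent} is at most $O(m/K+m\ln L/L)$.

Finally, by \eqref{eq:logu}, $T(K-x)=\Omega(m)$ for $0\leq x\leq\min\{K^2/L,K\}/2$.
Hence $W_K^*\geq\Phi_K/(K+1)=\Omega(m\min\{K/L,1\})$, and (b) follows.
\end{proof}

\section{Construction of Better Sequences}
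We now show that both losses of the greedy heuristic are real.
Each construction arranges a short initial segment with care, and the following lemma completes it.

\begin{lem}\label{lem:complete}
Let $L^{2/3}\leq k\leq k_1$, and let $V'$ be a fixed set of at most $n/2$ nodes.
Let $S\subseteq V'$ be determined by $G[V']$, with $|S|\geq(1+\eta)T(k)$.
In polynomial time the remaining nodes can be appended to $S$ so that:
\begin{enumerate}
\item[(a)] whp at most $n/d^3$ of them have $k$ or fewer earlier neighbors;
\item[(b)] their expected total cost under any non-increasing $\varphi\geq0$ is at most $(2/p)\sum_r\varphi(r)$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a node outside $V'$ \emph{good} if it has more than $k$ neighbors in $S$.
Append the good nodes, then the other nodes outside $V'$, and then $V'\setminus S$, each group in order of label.
By \eqref{eq:slack} and \eqref{eq:bin}, the expected number of good nodes is at least $T(k)\exp(\eta k/\ln L-O(\ln L))$.
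This exceeds $2M$, since $T(k)\geq e^{-L^{1/3}}/p$ and $\eta k\geq\sqrt L$.
So whp there are at least $M$ good nodes.

The order is independent of the pairs inside $V\setminus V'$ and of the pairs between $V\setminus V'$ and $V'\setminus S$.
These pairs give the $j$th node outside $V'$ a number of earlier neighbors with law $\Bin(j-1,p)$.
They give each node of $V'\setminus S$ a number with law $\Bin(n-|V'|,p)$.
Part (a) follows from $\P(\Bin(M,p)\leq k_1)\leq e^{-L^3/3}$ and Markov's inequality.
Part (b) follows from \eqref{eq:random} and $|V'|\leq n-|V'|$.
\end{proof}

\subsection{An Algorithm with Look-Ahead}
After $y/p$ steps, the greedy heuristic finds nodes with about $\lfloor b(y)\rfloor+1$ installed neighbors.
We raise the average to almost $b(y)+1$ by installing short paths, in which each node aids the next.

We use Janson's inequality \cite[Theorem 2.18]{JLR}.
Let $Z$ count the members of a family of edge sets that are present in a random graph with independent edges.
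Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members (equal ones included), of the probability that both are present.
Then $\P(Z=0)\leq\exp(-(\E Z)^2/\bar\Delta)$.

\begin{lem}\label{lem:paths}
Let $f$ be a fixed cost function with $f(k+1)/f(k)\to\beta\in(0,1)$, and fix an integer $\ell\geq2$.
A polynomial-time algorithm whp finds a sequence of cost at most
\[
(1+O(1/\ell))\sum_kc_k\Phi_k+o(A(f)),
\]
where the implied constant depends only on $f$.
\end{lem}

\begin{proof}
Put $k_2=\lceil L^{2/3}\rceil$.
Install any fixed set of $\lceil(1+\eta)T(k_0)\rceil$ nodes.
From the other nodes set aside $\lceil L\rceil$ disjoint pools, each made of $\ell$ parts of size $\lfloor n/(\ell L^2)\rfloor$.
While the installed set $S$ has size $m<(1+\eta)T(k_2)$, perform the following stage with an unused pool.
\begin{enumerate}
\item Put $y=mp$ and $x=b(y/(1+\eta))$. Let $a_1=\lfloor x\rfloor+1$, and let $a_i=\lfloor ix\rfloor-\lfloor(i-1)x\rfloor$ for $2\leq i\leq\ell$.
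\item Let $U_i$ be the set of nodes in part $i$ with exactly $a_i$ neighbors in $S$.
\item Choose, one after another, $\lceil\eta m/\ell\rceil$ disjoint paths in $U_1\times\dots\times U_\ell$. Install each in its path order.
\end{enumerate}
Then finish by Lemma~\ref{lem:complete} with $k=k_2$, where $V'$ consists of the initial set and the pools.
Each stage multiplies $m$ by a factor between $1+\eta$ and $1+2\eta$.
Since $T(k_2)/T(k_0)\leq e^{L^{2/3}}$, there are at most $L$ stages.

\emph{The paths exist.}
In every stage $k_0\leq x\leq k_2$, $y<1$, and $-2\leq a_i-1-x\leq0$.
No pair meeting the new pool has been examined before.
We have $e^{-I(a_i-1,y)}=e^{-I(x,y)}y^{a_i-1-x}L^{O(1)}$.
So \eqref{eq:slack}, \eqref{eq:bin} and Chernoff's bound give
\[
|U_i|\geq L^2m\,y^{a_i-1-x}\geq L^2m\qquad(1\leq i\leq\ell),
\]
except with probability $e^{-\Omega(m)}$.
By telescoping, every interval $J\subseteq\{1,\dots,\ell\}$ satisfies $\sum_{i\in J}a_i\leq|J|x+1$. Therefore
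\begin{equation}\label{eq:interval}
p^{|J|-1}\prod_{i\in J}|U_i|\geq L^2m\,y^{\sum_{i\in J}a_i-|J|x-1}\geq L^2m .
\end{equation}
Delete any fixed set of at most $m$ nodes, so that every $U_i$ keeps at least half its size.
Let $Z$ count the remaining paths; the pairs inside the pool are still unexamined.
Group the ordered pairs of possible paths by the non-empty set $D$ of positions where they agree.
Applying \eqref{eq:interval} to the maximal intervals of $D$ shows that each group contributes at most $2^\ell/(L^2m)$ to $\bar\Delta/(\E Z)^2$.
Hence $\P(Z=0)\leq\exp(-4^{-\ell}L^2m)$.
There are at most $(en/m)^m\leq e^{3Lm}$ deleted sets.
So, except with probability $e^{-m}$, a path survives every such deletion, and step 3 cannot get stuck.
As $m\geq n^{\nu/2}$, whp all stages succeed.

\emph{The cost.}
Node $i$ of a path has at least $1+\lfloor ix\rfloor-\lfloor(i-1)x\rfloor$ earlier neighbors.
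These numbers lie in $\{\lfloor x\rfloor+1,\lfloor x\rfloor+2\}$, and their mean is within $1/\ell$ of $x+1$.
Since $f(k)/f(k+1)$ is bounded, the mean cost on the path is at most $(1+O(1/\ell))f(x+1)$.
Summing over the stages, and using that $f(b(y)+1)$ decreases in $y$, gives at most
\[
(1+O(1/\ell))\,\frac{1+4\eta}p\int_0^df(b(y)+1)\,dy .
\]
Here $p^{-1}\int_0^df(b(y)+1)\,dy=\sum_kc_k\Phi_k$, because $f=\sum_kc_kh_k$ and $\int_0^d\max\{k-b(y),0\}\,dy=p\Phi_k$.

The initial set and the exceptional nodes of Lemma~\ref{lem:complete}(a) cost $O(T(k_0))$.
By part (b) with $\varphi(r)=f(\max\{r,k_2\})$, the other appended nodes have expected cost $e^{-\Omega(L^{2/3})}/p$.
By Lemma~\ref{lem:scale} and Markov's inequality, both contributions are $o(A(f))$ whp.
\end{proof}

\subsection{An Optimal Sequence for a Hinge}
Next we show that the bound $B_k$ is attained when $k$ is of order $L$.
The number of earlier neighbors will grow linearly until it reaches $k$, and then stay there.
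Such a sequence starts worse than the greedy one but reaches $k$ sooner.
The proof shows existence only.

We use Talagrand's inequality \cite[Theorem 2.29]{JLR}.
Suppose that changing one pair changes a graph parameter $Y$ by at most $1$, and that the event $Y\geq\tau$ can always be certified by at most $a$ pairs.
Then $\P(Y\leq\tau-t)\,\P(Y\geq\tau)\leq e^{-t^2/(4a)}$ for $t\geq0$.

\begin{lem}\label{lem:plant}
Suppose that $k/L$ tends to a positive finite limit.
Let $f(r)=h_k(r)+\sqrt k\,e^{-r/k}$ for $r\in\mathbb N_0$.
Then whp $\OPT_f\leq(1+o(1))B_k$.
\end{lem}

\begin{proof}
Write $s=s_k$ and $z=z(s)$; both have limits in $(0,1)$.
Put $m=\lceil(1+\eta)T(k)\rceil$, so that $B_k=\Theta(mL)$.
Fix disjoint sets $V_1,\dots,V_m$ of size $N=\lfloor n/(2m)\rfloor$, and note that $\ln N\sim L$.
A \emph{transversal} $v\in V_1\times\dots\times V_m$ induces a graph $G_v$ on $[m]=\{1,\dots,m\}$.
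The \emph{score} of a graph on $[m]$ is $\sum_j\min\{r_j,k\}$, computed in the natural order.
Let $Y$ be the largest score of any $G_v$.

Let $Q$ be the law of the graph on $[m]$ in which pairs $i<j$ are independently present with probability
\[
q_j=\frac{pk}{\max\{jp,zk\}}\in(p,\,p/z].
\]
For $D\subseteq[m]$, let $\Lambda_D$ be the likelihood ratio of $Q$ to $G_{m,p}$ on the pairs inside $D$.

We first bound $\E_Q\ln\Lambda_D$.
A pair $i<j$ contributes the relative entropy of the two Bernoulli laws, which is $I(q_j,p)+O(p^2)$.
This relative entropy is non-increasing in $j$.
So among sets of a given size, an initial segment gives the largest value, and
\[
\E_Q\ln\Lambda_D\leq|D|L+\frac1p\int_0^{|D|p}\big(I(\min\{y/z,k\},y)-L\big)\,dy+o(mL).
\]
On $[0,sk]$ the integrand changes sign once, from negative to positive. On $[sk,mp]$ it is non-positive.
Its integral over $[0,sk]$ equals
\[
\frac{k^2}2\big(2s-s^2-z(1+\ln(1/z))\big)=0 .
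\]
Hence $\E_Q\ln\Lambda_D\leq|D|\ln N+o(mL)$, uniformly in $D$.

Let $\mathcal T$ be the set of graphs on $[m]$ that have score at least $\tau:=mk-B_k-mL^{2/3}$ and satisfy $\ln\Lambda_D\leq\E_Q\ln\Lambda_D+mL^{2/3}$ for all $D$.
We claim that $Q(\mathcal T)\to1$.
Under $Q$, $\ln\Lambda_D$ is a sum of independent bounded terms with total variance $O(mL)$.
By Bernstein's inequality, each of the $2^m$ conditions fails with probability $e^{-\Omega(mL^{1/3})}$.
For the score, $\E_Q|r_j-\min\{jp/z,k\}|=O(\sqrt L)$ and $\sum_j\min\{jp/z,k\}\geq mk-B_k$, so Markov's inequality suffices.

Now put
\[
Z=N^{-m}\sum_v\Lambda_{[m]}(G_v)\,\mathbf 1[G_v\in\mathcal T],
\]
so that $\E Z=Q(\mathcal T)$.
If $v$ and $v'$ agree exactly in the positions $D$, then $\E(\Lambda_{[m]}(G_{v'})\mid G_v)=\Lambda_D(G_v)$.
When $G_v\in\mathcal T$, this is at most $N^{|D|}e^{o(mL)}$.
So the product of the two summands has expectation at most $N^{|D|}e^{o(mL)}$.
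At most a fraction $N^{-|D|}$ of all pairs agree on $D$. Thus $\E Z^2\leq2^me^{o(mL)}$, and
\[
\P(Y\geq\tau)\geq\P(Z>0)\geq(\E Z)^2/\E Z^2\geq e^{-o(mL)}.
\]
Talagrand's inequality applies with $a=mk$ and $t=\epsilon mL$, for any fixed $\epsilon>0$.
It shows that whp $Y\geq\tau-o(mL)$.

Install a transversal of score $Y$.
Its cost is at most $m(k+1)-Y+m\sqrt k\leq(1+o(1))B_k$.
Complete it by Lemma~\ref{lem:complete}, with $V'=\bigcup_jV_j$.
By part (a), the appended nodes cost at most $(k+1)n/d^3$ under $h_k$.
By part (b), their expected cost under $\sqrt k\,e^{-r/k}$ is $O(k^{3/2}/p)$.
Both are $o(B_k)$.
\end{proof}

\section{Proofs of the Main Results}
We work on the events of Lemmas~\ref{lem:greedy} and \ref{lem:hinge}, which do not depend on $f$.
Let $f$, $\gamma$, $\delta$ and $k_*$ be as in Lemma~\ref{lem:scale}.
The hinges with $k\leq k_0$ contribute at most $f(0)N_{k_0}(\sigma_g)=o(A(f))$ to the greedy cost.
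By \eqref{eq:decomp} and \eqref{eq:greedyhinge},
\begin{equation}\label{eq:greedycost}
C_f(\sigma_g)=(1+o(1))A(f).
\end{equation}
For any sequence $\sigma$, Lemmas~\ref{lem:ratio} and \ref{lem:hinge} give
\[
\frac{A_k}{H_k(\sigma)}\leq o(1)+\begin{cases}R(\gamma/(1-\delta)^2)&\text{if }(1-\delta)k_*<k\leq L^{2/3},\\ \Gamma&\text{if }L^{2/3}<k\leq k_1,\\ 1&\text{if }k>k_1.\end{cases}
\]
Indeed, $R$ is increasing, $s_k\to0$ in the first range, and $L/k^2\to0$ in the second.
The smaller hinges are negligible by Lemma~\ref{lem:scale}.
Summing with the coefficients $c_k$ and letting $\delta\to0$ yields
\begin{equation}\label{eq:upper}
C_f(\sigma_g)\leq\big(\max\{\Gamma,R(\gamma)\}+o(1)\big)\OPT_f,\qquad R(\gamma)=\frac{\ln(1/\beta)}{1-\beta}.
\end{equation}
Both \eqref{eq:greedycost} and \eqref{eq:upper} are uniform over $\mathcal F_\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The greedy cost is given by \eqref{eq:greedycost}.
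If $f(k+1)/f(k)\to1$, then \eqref{eq:upper} holds for every $\gamma>0$. This proves (i).

For (ii), choose $q$ so that $e_K:=(K+1)\Delta_K-(K+2)\Delta_{K+1}\geq0$ for $K\geq q$.
Since $\sum\Delta_k$ converges, $(k+1)\Delta_k\to0$.
Thus $\omega_k\sum_{K\geq\max\{k,q\}}e_K=\Delta_{\max\{k,q\}}\leq\Delta_k$.
For every $K'\geq q$ it follows that
\begin{equation}\label{eq:logdecomp}
C_f(\sigma)\geq nf(\infty)+\sum_{K\geq K'}e_KW_K(\sigma),\qquad\sum_{K\geq K'}e_KW_K^*\geq\sum_{k\geq K'}\Delta_kT(k).
\end{equation}
Take $K'=\lceil D\sqrt L\rceil$ for a large constant $D$.
Lemma~\ref{lem:scale}, with $\gamma$ small enough, gives $\sum_{k<K'}\Delta_kT(k)=o(A(f))$.
Lemma~\ref{lem:log}(b) then gives $\OPT_f\geq(1-O(D^{-2})-o(1))A(f)$. Let $D\to\infty$.

For (iii), we have $f(\infty)=0$ and $\Phi_k\leq A_k$.
By Lemma~\ref{lem:scale}, the terms with $|k-k_*|\geq\delta k_*$ contribute $o(A(f))$ to both $\sum c_kA_k$ and $\sum c_k\Phi_k$.
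Apply Lemma~\ref{lem:ratio} to the other terms and let $\delta\to0$. This gives
\[
\sum_kc_k\Phi_k=(1+o(1))A(f)/R(\gamma).
\]
For those terms $B_k\sim\Phi_k$, so Lemma~\ref{lem:hinge}(a) gives $\OPT_f\geq(1-o(1))A(f)/R(\gamma)$.
Lemma~\ref{lem:paths}, with $\ell$ large, supplies the matching upper bound and the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The upper bound is \eqref{eq:upper}.
By Theorem~\ref{thm:fixed}(iii), the function $\beta^k$ attains the ratio $R(\gamma)$ in the limit.
To attain $\Gamma$, let $s$ maximize $\psi$, put $k=\lfloor L/g(s)\rfloor$, and take $f$ from Lemma~\ref{lem:plant}.
It satisfies $f(r)-f(r+1)\leq(e/\sqrt k+1/k)f(r)$ for all $r$, so $f\in\mathcal F_\beta$ for large $n$.
By \eqref{eq:greedyhinge} and Lemma~\ref{lem:ratio}, $C_f(\sigma_g)\geq H_k(\sigma_g)=(\Gamma+o(1))B_k$.
On the other hand, $\OPT_f\leq(1+o(1))B_k$.
\end{proof}

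\begin{proof}[Proof of Theorem~\ref{thm:power}]
From the definition of $A(f)$,
\[
pA(f)=\int_0^df(\lfloor b(y)\rfloor+1)\,dy .
\]
Let $\alpha>1$. Integration by parts and the substitution $b=L/g(s)$, $y=sb$ give
\begin{equation}\label{eq:moment}
\int_0^\infty b(y)^{-\alpha}dy=L^{1-\alpha}\,\alpha\int_0^1(1-s)g(s)^{\alpha-2}ds<\infty .
\end{equation}
The ratio $b(y)/L$ depends only on $y/L$, and $f(\lfloor b\rfloor+1)\leq b^{-\alpha}$.
By dominated convergence, $pA(f)$ is asymptotic to \eqref{eq:moment}.
Now apply Theorem~\ref{thm:fixed}(ii).

Let $\alpha=1$. We first show that both costs are $A(f)+o(1/p)$.
Fix a large constant $D$. By \eqref{eq:u},
\[
\sum_{k\leq DL}\Delta_kT(k)\leq\frac Dp,\qquad T(\lceil L^{2/3}\rceil)=o(1/p).
\]
For $k\geq L$, Lemma~\ref{lem:greedy} and \eqref{eq:u} give $N_k(\sigma_g)\leq T(k)+8\sqrt{kL}/p$.
Also $\sum_{k>DL}k^{-2}\sqrt{kL}=O(D^{-1/2})$.
Using the first part of Lemma~\ref{lem:greedy} for $k\leq DL$, we obtain
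\[
C_f(\sigma_g)\leq A(f)+(O(D^{-1/2})+o(1))/p .
\]
For the lower bound use \eqref{eq:logdecomp} with $q=0$ and $K'=\lceil L^{2/3}\rceil$. Here $e_K\leq K^{-2}$.
Apply Lemma~\ref{lem:log}(b) for $K\leq DL$, where $\sum e_KW_K^*\leq D/p$, and Lemma~\ref{lem:log}(a) for $K>DL$.
The result is $\OPT_f\geq A(f)-(O(D^{-1/2})+o(1))/p$. Let $D\to\infty$.

It remains to evaluate $A(f)$.
We have $0\leq1/b-f(\lfloor b\rfloor+1)\leq2/b^2$.
So \eqref{eq:moment} with exponent $2$ gives $pA(f)=\int_0^ddy/b(y)+O(1/L)$.
Put $s'=d/b(d)=1-O(\sqrt{L/d})$.
Under the same substitution $dy/b=ds-s\,d(\ln g)$, and hence
\[
\int_0^d\frac{dy}{b(y)}=s'-s'\ln g(s')+\int_0^{s'}\ln g(s)\,ds=1+\ln\frac dL+\int_0^1\ln g(s)\,ds+o(1).\qedhere
\]
\end{proof}

\section{Conclusion}
On sparse random networks of growing degree, the planning rule proposed in \cite{GBN} is justified, and its limits can be stated exactly.
It is asymptotically optimal for power-law costs.
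It loses at most the factor $\Gamma\approx1.10$ for every fixed cost function with $f(k+1)/f(k)\to1$.
If each additional neighbor halves the cost, it loses the factor $2\ln2$, and a bounded look-ahead recovers almost all of that loss.

Our error terms vanish only as $\ln d$ grows, so the theorems give no numerical guarantee for small networks.
They also leave out networks of fixed mean degree, and costs that vanish or fall faster than exponentially.
Finally, the sequence of Lemma~\ref{lem:plant} is not constructed efficiently.
We do not know whether any polynomial-time algorithm improves on the greedy rule by a constant factor for that cost.

\end{document}
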